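# A Sharp Scaling Threshold and Optimal Rates of Stochastic Gradient Descent for Minimum Error Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum error entropy (MEE) regression is a pairwise learning task whose loss is non-convex and depends on a scaling parameter $h$. Gradient methods were known to reach the target function when $h$ is large, and Shen, Yang, Ying and Yuan asked what happens for general $h$. We answer this question for stochastic gradient descent (SGD). Firstly, we find a sharp threshold $h_c$: the least amount of Gaussian smoothing that makes the difference of two noise variables unimodal. Above $h_c$, SGD converges to the target for every bounded design in a Hilbert space. Below $h_c$, it can stay away forever, even in dimension one. Secondly, for every fixed $h>h_c$, averaged SGD attains the minimax rates of kernel least squares with no moment condition on the noise. To first order it equals a least squares iteration with an explicit effective noise, whose variance can be arbitrarily smaller than the true one. For noise independent of the input, one restart extends these guarantees to every $h>0$.

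## 1 Introduction

In pairwise learning, the loss is evaluated on two examples at a time. Ranking, AUC maximization and metric learning are usually treated through convex surrogates. The minimum error entropy (MEE) principle (Principe, 2010; Hu et al., 2013) is non-convex by design. For examples $z=(x,y)$ and $z'=(x',y')$ it uses the loss

$$\ell(w,z,z')=1-\exp\Big(-\frac{\big((y-y')-\langle w,x-x'\rangle\big)^2}{2h^2}\Big).$$

As the scaling parameter $h$ tends to infinity, $2h^2\ell$ tends to the pairwise least squares loss. The reasons for using MEE, namely resistance to heavy tails and the ability to exploit non-Gaussian noise, therefore concern fixed and small $h$.

Shen, Yang, Ying and Yuan (2019) bounded the stability of stochastic gradient descent (SGD) on this loss. They pointed out that such a bound does not tell us where the iterates go, and that convergence to the target was known only for large $h$ (Hu, Wu and Zhou, 2016). They posed the case of general $h$ as an open problem. This paper determines for which $h$ the algorithm finds the target, and how accurately.

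**Main Contribution.** Our first result is a sharp threshold. Let $\varepsilon,\varepsilon'$ be independent copies of the noise and let $Z$ be standard Gaussian. Let $h_c$ be the infimum of those $h$ for which $\varepsilon-\varepsilon'+hZ$ is unimodal. For $h>h_c$, SGD converges almost surely to the target for every bounded design. For $h<h_c$, it can fail with probability arbitrarily close to one, although the target is still a global minimizer of the risk (Theorem 1). All unimodal noise has $h_c=0$, however skewed or heavy-tailed it is, while some noise has $h_c=\infty$. We also give a condition on the design under which every noise law and every $h$ work. It is necessary and sufficient among rotation invariant designs (Theorem 6).

Our second result is that the non-convexity costs nothing in the learning rate above the threshold. With $h$ fixed, averaged SGD obeys a bias–variance bound of the same form as kernel ridge regression (Theorem 8) and attains the capacity-dependent minimax rates (Corollary 9). Theorem 10 identifies the leading term of its error. Corollary 11 removes the threshold by a single restart.

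The rate analysis rests on a feature of pairing. Taking differences symmetrizes the noise, so the mean gradient is an odd function of the error and its nonlinear part is cubic. In a suitable dual norm, this cubic term is bounded by the error times a factor that is summable along the trajectory. One application of Gronwall's inequality then controls the whole run, including the part spent in the non-convex region.

**Related Work.** Hu et al. (2013) and Fan et al. (2016) studied global minimizers of the empirical MEE risk. Fan et al. obtained squared error $O(n^{-1/2})$ at fixed $h$ for two classes of symmetric noise, and our formula (5) follows their Fourier argument. The analyses of gradient methods by Hu, Wu and Zhou (2016, 2020) and Wang and Hu (2019) treat MEE as a perturbation of least squares and need large $h$. Guo, Christmann and Shi (2024) proceed similarly for pointwise robust losses. That approach allows asymmetric heteroskedastic noise, which we do not cover. We know of no earlier global convergence threshold or minimax rate for a gradient method for kernel MEE at fixed $h$.

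Mei, Bai and Montanari (2018) showed that a sign condition on the smoothed influence function gives non-convex robust regression in $\mathbb R^d$ a benign landscape. Our condition $(P_\rho)$ below is of this type. The threshold $h_c$ is the critical bandwidth of Silverman (1981), applied to $\varepsilon-\varepsilon'$. Lemma 3 is a weighted pairwise version of the dimension-free gradient bounds of Foster, Sekhari and Sridharan (2018). Lemma 7 uses the summation identity of Polyak and Juditsky (1992). Decreasing $h$ during training was proposed by Erdogmus and Principe (2002).

For the least squares loss, rates of kernel SGD were obtained by Dieuleveut and Bach (2016), Lin and Rosasco (2017) and, in the pairwise case, Ying and Zhou (2016). Compton and Schramm (2026) study adaptation to unknown noise in finite-dimensional regression using other estimators.

**Organization of this paper.** Section 2 describes the model, the algorithm and the threshold. Section 3 proves convergence and its failure. Section 4 derives learning rates. Section 5 gives examples, and Section 6 concludes.

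## 2 Preliminaries

Let $\mathcal H$ be a separable Hilbert space. An example $z=(x,y)$ has law $D$, where

$$y=\langle w^*,x\rangle+\varepsilon,\qquad w^*,x\in\mathcal H,\qquad \mathbb E\|x\|^4<\infty .$$

Kernel regression is the case where $x$ is the feature vector of the input. We call the law of $x$ the *design*, and call it *bounded* if $\|x\|\le\kappa$ almost surely. Primes denote an independent copy. Put

$$X=x-x',\qquad \Sigma=\mathbb E[X\otimes X],\qquad \|u\|_\Sigma^2=\langle u,\Sigma u\rangle=2\operatorname{Var}\langle u,x\rangle .$$

Thus $\|w-w^*\|_\Sigma$ measures the prediction error up to an additive constant, which the loss cannot identify.

We assume that $\Sigma$ is injective. Otherwise we project $x$ and $w^*$ onto the closure of its range. This leaves $X$ unchanged and shifts $\varepsilon$ by a constant. The following assumption is in force throughout.

**Assumption A.** Given $(x,x')$, the law of $\varepsilon-\varepsilon'$ is symmetric. There are constants $B_0,q_0>0$ with $\mathbb P(|\varepsilon|\le B_0\mid x)\ge q_0$ almost surely.

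Every noise that is independent of $x$ satisfies Assumption A. Its symmetry requirement also holds for heteroskedastic noise that is symmetric given $x$.

### 2.1 SGD for MEE

Let $S=\{z_1,\dots,z_n\}$, $n\ge2$, be an i.i.d. sample with empirical measure $D_n$. Given $S$, draw $\hat z_1,\hat z_2,\dots$ independently from $D_n$. This is the random selection rule of Shen et al. (2019). We also allow $n=\infty$ with $D_\infty=D$, which is the *online* setting of Wang et al. (2012). The algorithm is

$$w_{t+1}=w_t-\alpha_tg_t,\qquad g_t=\frac1t\sum_{j=1}^t\nabla\ell(w_t,\hat z_{t+1},\hat z_j).\tag{1}$$

It starts at $w_1=0$ unless stated otherwise. We write $u_t=w_t-w^*$, and a bar denotes the average over $t=1,\dots,T$, as in $\bar w_T$.

Let $\psi(t)=h^{-2}te^{-t^2/(2h^2)}$. This function is odd, $|\psi|\le h^{-1}$, $|\psi'|\le h^{-2}$, and $\psi'''$ is bounded. The gradient of the loss at $w^*+u$ is

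$$g(u,z,z')=\psi\big(\langle u,X\rangle+\varepsilon'-\varepsilon\big)X .$$

It is symmetric in $z,z'$ and vanishes when $z=z'$.

### 2.2 The Critical Scaling Parameter

Define

$$W_h(t)=\mathbb E\big[e^{-(t+\varepsilon'-\varepsilon)^2/(2h^2)}\,\big|\,x,x'\big],\qquad m_h(t)=-W_h'(t)=\mathbb E\big[\psi(t+\varepsilon'-\varepsilon)\,\big|\,x,x'\big].$$

The function $W_h$ is $\sqrt{2\pi}\,h$ times the conditional density of $\varepsilon-\varepsilon'+hZ$. It is even, so $m_h$ is odd.

**Definition.** The *critical scaling parameter* is

$$h_c=\inf\{h>0:\ \text{almost surely, } m_h(t)\ge0\text{ for all }t>0\}\in[0,\infty].$$

For noise independent of $x$, it depends only on the law of $\varepsilon$.

The risk $R(w)=\mathbb E\,\ell(w,z,z')$ has gradient

$$F(u):=\nabla R(w^*+u)=\mathbb E\big[m_h(\langle u,X\rangle)X\big].$$

We say that condition $(P_\rho)$ holds if there is $\mu>0$ such that

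$$\langle F(u),u\rangle\ge\mu\|u\|_\Sigma^2\qquad\text{for all }\|u\|\le\rho .$$

### 2.3 Decomposition of the Stochastic Gradient

Let $G_n(u,z')=\int g(u,z,z')\,D_n(dz)$ and $F_n(u)=\int G_n(u,z')\,D_n(dz')$. Define the errors due to the sample and to the stored past by

$$s(u)=F_n(u)-F(u),\qquad p_t(u)=\frac1t\sum_{j=1}^tG_n(u,\hat z_j)-F_n(u).$$

In the online setting $s=0$. Let $\mathcal F_t$ be generated by $S,w_1,\hat z_1,\dots,\hat z_t$. Then

$$g_t=F(u_t)+s(u_t)+p_t(u_t)+\xi_t,\qquad \mathbb E[\xi_t\mid\mathcal F_t]=0.\tag{2}$$

## 3 Convergence Analysis of SGD for MEE

The main result of this section is the following dichotomy.

**Theorem 1.** *Run (1) online with $\alpha_t=ct^{-\nu}$, where $c>0$ and $1/2<\nu\le1$.*

*(a) If $h>h_c$ and the design is bounded, then $\|w_t-w^*\|\to0$ almost surely, for every target $w^*$.*

*(b) Suppose that $\varepsilon$ is independent of $x$ and $h<h_c$. Let the design be uniform on any two distinct points. For every $\delta>0$ there is a target $w^*$ such that $\inf_t\|w_t-w^*\|_\Sigma>0$ with probability at least $1-\delta$.*

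### 3.1 Warm-up: Two Lemmas

The first lemma describes the mean gradient. Put $\Lambda=\mathbb E[m_h'(0)\,X\otimes X]$ and $\Gamma(u)=F(u)-\Lambda u$.

**Lemma 2.**

*(a) For all $u,v$ we have $|\langle F(u),v\rangle|\le h^{-2}\|u\|_\Sigma\|v\|_\Sigma$.*

*(b) For a bounded design, $|\langle\Gamma(u),v\rangle|\le C\|u\|^2\|u\|_\Sigma\|v\|_\Sigma$ with $C=C(h,\kappa)$. If $(P_\rho)$ also holds, then $\mu\Sigma\preceq\Lambda\preceq h^{-2}\Sigma$.*

*(c) For a bounded design and $h>h_c$, condition $(P_\rho)$ holds for every $\rho$.*

**Proof.** Since $m_h$ is odd,

$$|m_h(t)|\le h^{-2}|t|,\qquad |m_h(t)-m_h'(0)t|\le\tfrac16\|\psi'''\|_\infty|t|^3 .$$

The Cauchy–Schwarz inequality gives (a). Together with $|\langle u,X\rangle|\le2\kappa\|u\|$, it also gives the first claim of (b). Letting $u\to0$ along a ray in $(P_\rho)$ gives $\Lambda\succeq\mu\Sigma$, and $|m_h'(0)|\le h^{-2}$ gives the upper bound.

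For (c), choose $h_0\in(0,h)$ such that $m_{h_0}\ge0$ on $(0,\infty)$ almost surely. Let $\varphi_b$ be the $N(0,b^2)$ density with $b^2=h^2-h_0^2$. Then $m_h=(h/h_0)\,m_{h_0}*\varphi_b$. As $m_{h_0}$ is odd, for $t>0$,

$$
\begin{aligned}
m_h(t)&=\frac{2h}{h_0}e^{-t^2/(2b^2)}\int_0^\infty m_{h_0}(v)\varphi_b(v)\sinh(tv/b^2)\,dv\\
&\ge\frac{2h}{h_0b^2}\,t\,e^{-t^2/(2b^2)}\int_0^\infty v\,\varphi_b(v)\,m_{h_0}(v)\,dv .
\end{aligned}\tag{3}
$$

We bound the last integral below, uniformly in $x,x'$. Assumption A gives $W_{h_0}(0)\ge q:=q_0^2e^{-2B_0^2/h_0^2}$. On $(0,\infty)$ the function $W_{h_0}$ is nonincreasing and has integral less than $2h_0$, so $W_{h_0}(4h_0/q)\le q/2$. Since $m_{h_0}\le1/h_0$, we also have $W_{h_0}(h_0q/4)\ge3q/4$. Hence $m_{h_0}$ has integral at least $q/4$ over $[h_0q/4,\,4h_0/q]$, where $v\varphi_b(v)$ is bounded away from zero.

It follows that $t\,m_h(t)\ge\mu t^2$ for $|t|\le2\kappa\rho$, with $\mu>0$ depending only on $h,h_0,B_0,q_0,\kappa\rho$. Taking $t=\langle u,X\rangle$ and averaging proves $(P_\rho)$. ∎

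Formula (3) also shows that once $m_h\ge0$ on $(0,\infty)$, the same is true for all larger $h$.

The second lemma controls the random terms of (2) in an arbitrary weighted norm. It is proved in Appendix A.

**Lemma 3.** *Let $A$ be a bounded self-adjoint operator. Put $V^2=\mathbb E\|AX\|^2$ and $\tilde V^2=\mathbb E[\|AX\|^2\|X\|^2]$. For $(e,k)=(s,n)$ and for $(e,k)=(p_t,t)$,*

$$\mathbb E\|Ae(0)\|\le\frac{CV}{\sqrt k},\qquad \mathbb E\sup_{\|u\|\le\rho}\|A(e(u)-e(0))\|\le\frac{C\rho\tilde V}{\sqrt k},$$

*where $C$ depends only on $h$. Moreover, $\mathbb E\|A\xi_t\|^2\le\mathbb E\|Ag_t\|^2\le V^2/h^2$.*

### 3.2 Above the threshold

**Proposition 4.** *If $(P_\rho)$ holds for every $\rho$, then the online iterates with the step sizes of Theorem 1 satisfy $\|u_t\|\to0$ almost surely.*

**Proof.** Let $\gamma_t=\sup_u\|p_t(u)\|/(1+\|u\|)$. For $\|u\|\le\sqrt t$, apply Lemma 3 with $A=I$ on dyadic shells. For larger $u$, use $\mathbb E\sup_u\|p_t(u)\|\le2\mathbb E\|X\|/h$. This gives $\mathbb E\gamma_t\le C\log(2t)/\sqrt t$, so $\sum_t\alpha_t\gamma_t<\infty$ almost surely. Lemma 3 also gives $\sum_t\alpha_t^2\,\mathbb E[\|g_t\|^2\mid\mathcal F_t]<\infty$ almost surely.

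By (2), the variables $Y_t=1+\|u_t\|^2$ satisfy

$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+4\alpha_t\gamma_t)Y_t+\alpha_t^2\,\mathbb E[\|g_t\|^2\mid\mathcal F_t]-2\alpha_t\langle F(u_t),u_t\rangle .$$

The theorem of Robbins and Siegmund (1971) states that in such a recursion, with nonnegative adapted terms and almost surely summable perturbations, $Y_t$ converges and the subtracted terms are summable. Thus $\|u_t\|$ converges. Condition $(P_\rho)$ with $\rho\ge\sup_t\|u_t\|$ gives

$$\sum_t\alpha_t\|u_t\|_\Sigma^2<\infty.\tag{4}$$

The series $\sum_t\alpha_t(p_t(u_t)+\xi_t)$ converges in $\mathcal H$ almost surely. Its first part converges absolutely, and its second part is an $L^2$-bounded martingale.

It remains to show that the limit of $\|u_t\|$ is zero. Put $\tau_t=\sum_{j<t}\alpha_j$ and $A_t=(I+\tau_t\Sigma)^{-1/2}$. Then $\|A_t\|\le1$, and $A_tv\to0$ for each $v$ because $\Sigma$ is injective. Lemma 2(a) gives $\|A_tF(u)\|\le h^{-2}\tau_t^{-1/2}\|u\|_\Sigma$. Hence, for $t>k$,

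$$\|A_tu_t\|\le\|A_tu_k\|+h^{-2}\Big(\sum_{j\ge k}\alpha_j\|u_j\|_\Sigma^2\Big)^{1/2}+\Big\|\sum_{k\le j<t}\alpha_j(p_j(u_j)+\xi_j)\Big\| .$$

Letting first $t\to\infty$ and then $k\to\infty$ shows that $A_tu_t\to0$.

Since $\sum_{t\ge2}\alpha_t/\tau_t=\infty$, (4) implies that $\tau_t\|u_t\|_\Sigma^2\to0$ along a subsequence. Along that subsequence,

$$\|u_t\|^2\le\|A_tu_t\|\,\|A_t^{-1}u_t\|=\|A_tu_t\|\big(\|u_t\|^2+\tau_t\|u_t\|_\Sigma^2\big)^{1/2}\to0 .\qquad∎$$

### 3.3 Below the threshold

A sphere on which the mean update points away from the target acts as a barrier.

**Proposition 5.** *Let $\mathcal H=\mathbb R^d$, and suppose that $\langle F(u),u\rangle<0$ whenever $\|u\|=\rho_1$. There are $\rho_2>\rho_1$ and $C$, not depending on $w^*$, such that for all $n\le\infty$, all step sizes and all $k\ge1$,*

$$\mathbb P\big(\|u_t\|\le\rho_1\text{ for some }t\ge k\big)\le\mathbb P(\|u_k\|<\rho_2)+\frac C{\sqrt n}+C\sum_{t\ge k}\Big(\frac{\alpha_t}{\sqrt t}+\alpha_t^2\Big).$$

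**Proof.** By compactness, there are $\rho_2>\rho_1$ and $\gamma>0$ such that $\langle F(u),u\rangle\le-\gamma$ for $\rho_1\le\|u\|\le\rho_2$. Let $\mathcal G$ be the event that $\sup_{\|u\|\le\rho_2}\|s(u)\|\le\gamma/\rho_2$. It is determined by $S$, and $\mathbb P(\mathcal G^c)\le C/\sqrt n$ by Lemma 3.

Take a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\rho_1^2]$ and $0$ on $[\rho_2^2,\infty)$, and put $L(u)=\chi(\|u\|^2)$. The Hessian of $L$ is bounded. On $\mathcal G$ we have $\langle\nabla L(u),F(u)+s(u)\rangle\ge0$ for every $u$. By Taylor's formula and (2), on $\mathcal G$,

$$\mathbb E[L(u_{t+1})\mid\mathcal F_t]\le L(u_t)+C\alpha_t\sup_{\|u\|\le\rho_2}\|p_t(u)\|+C\alpha_t^2\,\mathbb E[\|g_t\|^2\mid\mathcal F_t].$$

Sum from time $k$, stopping when the iterates first enter the ball of radius $\rho_1$, where $L=1$. Taking expectations and using Lemma 3 proves the claim. ∎

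**Proof of Theorem 1.** Part (a) follows from Lemma 2(c) and Proposition 4.

For (b), let $e$ be the difference of the two design points. After the reduction in Section 2, $\mathcal H$ is the line spanned by $e$, and $F(u)=\frac12m_h(\langle u,e\rangle)e$. Since $h<h_c$, there is $t_0>0$ with $m_h(t_0)<0$. Proposition 5 therefore applies with $\rho_1=t_0/\|e\|$.

Choose $k$ so that the last term in its bound is at most $\delta/2$. As $|\psi|\le1/h$, the expectation of $\max_{t\le k}\|w_t\|$ is bounded independently of $w^*$. If $\|w^*\|$ is large enough, then $\min_{t\le k}\|u_t\|\ge\rho_2$ with probability at least $1-\delta/4$. Hence, with probability at least $1-\delta$, we have $\|u_t\|>\rho_1$ for all $t$. ∎

Small steps and repeated passes do not help. With a constant step $\alpha$ for $T$ iterations, the failure occurs for every fixed $\|w^*\|\ge\rho_2$ with probability tending to one as $n\to\infty$ and $\alpha\sqrt T\to0$. By continuity, the barrier also survives when the two design points on the line are replaced by narrow smooth bumps.

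### 3.4 Designs without a threshold

Theorem 1 fixes the noise and lets the design vary. We now fix the design. Let $\Phi(u)=|\mathbb Ee^{i\langle u,x\rangle}|^2=\mathbb E\cos\langle u,X\rangle$.

**Theorem 6.** *Let $\mathcal H=\mathbb R^d$, let the noise be independent of $x$, and run (1) as in Theorem 1.*

*(a) If $\Phi$ is nonincreasing along every ray from the origin, then $w_t\to w^*$ almost surely for every noise law, every $h>0$ and every target.*

*(b) If $\Phi$ is radial, as it always is for $d=1$, and is not nonincreasing along rays, then for every $h>0$ there is a sub-Gaussian noise law with a smooth density for which the conclusion of Theorem 1(b) holds.*

**Proof.** Let $\pi_h$ be the measure with density $|\mathbb Ee^{i\omega\varepsilon}|^2$ with respect to $N(0,h^{-2})$. Writing the Gaussian window as a characteristic function gives

$$R(w^*+u)=1-\int\Phi(\omega u)\,\pi_h(d\omega),\qquad \langle F(u),u\rangle=\int J(\omega u)\,\pi_h(d\omega),\tag{5}$$

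where $J(v)=-\langle\nabla\Phi(v),v\rangle=\mathbb E[\langle v,X\rangle\sin\langle v,X\rangle]$.

In case (a), $J\ge0$ everywhere. On some ball $\|v\|\le v_0$ we also have

$$J(v)\ge\|v\|_\Sigma^2-\tfrac16\mathbb E\langle v,X\rangle^4\ge\tfrac12\|v\|_\Sigma^2 .$$

Thus $(P_\rho)$ holds with $\mu=\frac12\int_{|\omega|\le v_0/\rho}\omega^2\,\pi_h(d\omega)>0$, and Proposition 4 applies.

In case (b), $J$ is radial and is negative on some sphere $\|u\|=\rho_1$. Let $\varepsilon$ have density proportional to $(1+\cos t)e^{-t^2/(2b^2)}$. With $G(\omega)=e^{-b^2\omega^2/2}$, its characteristic function is

$$\frac{G(\omega)+\frac12G(\omega-1)+\frac12G(\omega+1)}{1+G(1)} .$$

As $b\to\infty$, the measure $bG(\omega)^2d\omega$ concentrates at $0$ with mass $\sqrt\pi$. Products of two different shifts of $G$ are at most $e^{-b^2/4}$. The function $J$ is continuous and even, grows at most quadratically, and vanishes at $0$. Therefore, on the sphere,

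$$b\,\langle F(u),u\rangle\longrightarrow\frac{h}{2\sqrt2}\,e^{-h^2/2}J(u)<0 .$$

Proposition 5 applies for large $b$, and we conclude as in Theorem 1(b). ∎

Formula (5) shows that for independent noise, $w^*$ is a global minimizer of $R$ for every $h$. The failures above are therefore failures of optimization.

## 4 Learning Rates at a Fixed Scaling Parameter

In this section the design is bounded and the step size is a constant $\alpha$. We write

$$\tau=\alpha T,\qquad\lambda=1/\tau,\qquad\|u\|_\lambda^2=\|u\|_\Sigma^2+\lambda\|u\|^2,$$

$$\mathcal N(\lambda)=\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big),\qquad\theta=\frac{\tau}{\sqrt T}+\sqrt{\frac{\tau\,\mathcal N(\lambda)}n}.$$

Under $(P_\rho)$, let $A=(\Lambda+\lambda)^{-1/2}$. By Lemma 2(b), $\|A^{-1}u\|$ is equivalent to $\|u\|_\lambda$, and $\|Au\|$ is equivalent to $\|(\Sigma+\lambda)^{-1/2}u\|$, with constants depending only on $h$ and $\mu$. In particular, $V+\tilde V\le C\sqrt{\mathcal N(\lambda)}$ in Lemma 3.

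### 4.1 A Bias–Variance Bound

We begin with linear recursions.

**Lemma 7.** *Suppose that $0\preceq\alpha\Lambda\preceq I$. There is a random variable $M\ge0$ with $\mathbb EM^2\le4\alpha^2\sum_{t\le T}\mathbb E\|A\xi_t\|^2$ for which the following holds. If*

$$y_{t+1}=(I-\alpha\Lambda)y_t-\alpha(d_t+\xi_t),\qquad t\le T,$$

*with arbitrary $d_t\in\mathcal H$, and $B_t=\|Ay_1\|+\alpha\sum_{j<t}\|Ad_j\|+2M$, then*

$$\|Ay_t\|\le B_t\quad(t\le T+1),\qquad\|A^{-1}\bar y_T\|\le3\lambda B_{T+1}.$$

**Proof.** Let $(e_i)$ be an orthonormal eigenbasis of $\Lambda$. Put $M_t^i=\alpha\sum_{j\le t}\langle A\xi_j,e_i\rangle$ and $M^2=\sum_i\max_{t\le T}(M_t^i)^2$. Doob's inequality in each coordinate bounds $\mathbb EM^2$. For $q\in[0,1]$, summation by parts gives

$$\Big|\sum_{j\le t}q^{t-j}(M_j^i-M_{j-1}^i)\Big|\le2\max_{j\le T}|M_j^i| .$$

Unroll the recursion. As $I-\alpha\Lambda$ commutes with $A$ and has eigenvalues in $[0,1]$, we obtain $\|Ay_t\|\le B_t$.

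Summing the recursion gives $\tau\Lambda\bar y_T=y_1-y_{T+1}-\alpha\sum_{t\le T}(d_t+\xi_t)$. Hence

$$A^{-1}\bar y_T=A(\Lambda+\lambda)\bar y_T=\lambda A\Big(y_1-\alpha\sum_{t\le T}(d_t+\xi_t)-y_{T+1}+\bar y_T\Big),$$

and the second bound follows. ∎

**Theorem 8.** *Suppose that $(P_\rho)$ holds and $\|w_1-w^*\|\le\rho/2$. For every $\delta\in(0,1)$, with probability at least $1-\delta-C\theta$,*

$$\|\bar w_T-w^*\|_\lambda\le C\Big(\lambda\big\|(\Sigma+\lambda)^{-1/2}(w_1-w^*)\big\|+\frac1\delta\sqrt{\frac{\mathcal N(\lambda)}{\min(n,T)}}\Big).$$

*The constant $C$ depends only on $h,\kappa,\rho,\mu$. When $h>h_c$, a suitable $\rho$ exists for every target and starting point.*

**Proof.** The last sentence is Lemma 2(c). We may assume that $\theta$ is below a small constant, since otherwise the claim is empty. As $\alpha\le\theta$, this ensures $\alpha\|\Lambda\|\le1$. All suprema below are over $\|u\|\le\rho$. Put $\bar s=\sup_u\|As(u)\|$, so that $\mathbb E\bar s\le C\sqrt{\mathcal N(\lambda)/n}$.

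*Step 1: an energy bound.* Let $t^*$ be the first time at which $\|u_t\|>\rho$. For $t<t^*$,

$$2|\langle s(u_t),u_t\rangle|\le C\bar s\big(\|u_t\|_\Sigma+\sqrt\lambda\rho\big)\le\mu\|u_t\|_\Sigma^2+C\bar s^2+C\sqrt\lambda\,\bar s .$$

Expand $\|u_t-\alpha g_t\|^2$ using (2), $(P_\rho)$ and $\|g_t\|\le2\kappa/h$, and sum. For $k\le t\le\min(t^*,T+1)$ we obtain

$$\|u_t\|^2+\mu\alpha\sum_{k\le j<t}\|u_j\|_\Sigma^2\le\|u_k\|^2+Q,\tag{6}$$

where

$$Q=C\Big(\tau\bar s^2+\sqrt\tau\,\bar s+\alpha\sum_{t\le T}\sup_u\|p_t(u)\|+\alpha^2T\Big)+4\alpha\max_{t\le T}\Big|\sum_{j\le t}\langle\xi_j,u_j\rangle\mathbf 1_{j<t^*}\Big| .$$

Note that $\alpha\sqrt T\le\theta$. By Lemma 3 and Doob's inequality, every term of $Q$ except $C\tau\bar s^2$ has expectation at most $C\theta$. So does the square root of that term. Hence $\mathbb P(Q>q)\le C_q\theta$ for each fixed $q>0$.

From now on we work on the event $Q\le\rho^2/2$. By (6), $t^*>T+1$. Since $\alpha T\lambda=1$, (6) also gives

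$$\alpha\sum_{t\le T}\|u_t\|_\lambda^2\le C.\tag{7}$$

*Step 2: the dual norm.* We have $\|u\|^2=\langle Au,A^{-1}u\rangle\le C\|Au\|\|u\|_\lambda$ and $\|Av\|_\Sigma\le\mu^{-1/2}\|v\|$. Lemma 2(b) therefore yields the key estimate

$$\|A\Gamma(u)\|\le C\|u\|^2\|u\|_\Sigma\le C\|u\|_\lambda^2\,\|Au\|.\tag{8}$$

Apply Lemma 7 to $y_t=u_t$ with $d_t=\Gamma(u_t)+s(u_t)+p_t(u_t)$. It gives

$$\|Au_t\|\le B+C\alpha\sum_{j<t}\|u_j\|_\lambda^2\|Au_j\|,\qquad B=\|Au_1\|+\tau\bar s+\alpha\sum_{t\le T}\sup_u\|Ap_t(u)\|+2M .$$

By the discrete Gronwall inequality and (7),

$$\max_{t\le T+1}\|Au_t\|\le B\exp\Big(C\alpha\sum_{t\le T}\|u_t\|_\lambda^2\Big)\le CB.\tag{9}$$

*Step 3: averaging.* From (7)–(9) we get $\alpha\sum_{t\le T}\|A\Gamma(u_t)\|\le CB$. The second bound of Lemma 7 then gives $\|\bar u_T\|_\lambda\le C\lambda B$. Finally, Lemmas 3 and 7 show that

$$\mathbb E\big[B-\|Au_1\|\big]\le C\tau\sqrt{\mathcal N(\lambda)}\,\big(n^{-1/2}+T^{-1/2}\big).\tag{10}$$

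Markov's inequality completes the proof. ∎

We now impose the usual source and capacity conditions

$$w^*=\Sigma^{r-1/2}v\ \text{ with }v\in\mathcal H,\qquad\mathcal N(\lambda)\le C_0\lambda^{-\beta}\ \text{ for all }\lambda>0,\tag{11}$$

where $1/2\le r\le1$ and $0\le\beta\le1$. They always hold with $r=1/2$ and $\beta=1$. In $\mathbb R^d$ they hold with $r=1$ and $\beta=0$.

**Corollary 9.** *Let $h>h_c$ and assume (11). Let $k$ be the number of examples, in either of the following settings:*

1. *$k=n<\infty$ and $T\ge\max\{n,\,n^{2/(2r+\beta)}\}$;*
2. *the algorithm is online, $k=T$, and $2r+\beta\ge2$.*

*For every $\delta>0$ there are constants $c,C$, independent of $k$ and $T$, such that with $\alpha=ck^{1/(2r+\beta)}/T$ and with probability at least $1-\delta$,*

$$\|\bar w_T-w^*\|_\Sigma^2\le Ck^{-\frac{2r}{2r+\beta}},\qquad\|\bar w_T-w^*\|^2\le Ck^{-\frac{2r-1}{2r+\beta}} .$$

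**Proof.** In both settings, $\theta\le c+\sqrt{C_0c}$ for $c\le1$. Choose $c$ so that the term $C\theta$ in Theorem 8 is at most $\delta/2$. By the spectral theorem, $\lambda\|(\Sigma+\lambda)^{-1/2}w^*\|\le\lambda^r\|v\|$. Also $\mathcal N(\lambda)/k\le C\lambda^{2r}$. Theorem 8 gives $\|\bar u_T\|_\lambda^2\le C\lambda^{2r}$, which contains both bounds. ∎

These are the minimax rates of kernel regression for centered designs whose covariance eigenvalues are of order $j^{-1/\beta}$, $0<\beta<1$ (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). The lower bounds already hold for Gaussian noise, which has $h_c=0$.

### 4.2 Equivalence with a Least Squares Iteration

The rates do not show what is gained by choosing $h$ well. We now identify the leading term of the error, which no longer involves $\rho$ or $\mu$. Let $\varepsilon$ be independent of $x$, and define

$$a_h=\mathbb E\psi'(\varepsilon-\varepsilon'),\qquad\tilde\varepsilon=\frac{\mathbb E[\psi(\varepsilon-\varepsilon')\mid\varepsilon]}{a_h},\qquad\sigma_h^2=\mathbb E\tilde\varepsilon^2 .$$

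With $\pi_h$ as in (5), $a_h=\int\omega^2\pi_h(d\omega)>0$, and $\Lambda=a_h\Sigma$. The *effective noise* $\tilde\varepsilon$ is bounded and has mean zero. Consider the recursion $v_1=w_1$,

$$v_{t+1}=v_t-a_h\alpha\Big(\Sigma(v_t-w^*)-\frac2n\sum_{i=1}^n\tilde\varepsilon_i(x_i-\mathbb Ex)\Big).$$

This is gradient descent for centered least squares with noise $\tilde\varepsilon$, with the empirical covariance replaced by its mean. Put

$$\mathcal E=\lambda\|(\Sigma+\lambda)^{-1/2}w^*\|+\sqrt{\mathcal N(\lambda)/\min(n,T)} .$$

**Theorem 10.** *Fix the distribution $D$, with $\varepsilon$ independent of $x$, and fix $h>h_c$. Let $n,T,\alpha$ vary so that $\tau\to\infty$, $\theta\to0$, $T/n\to\infty$ and $\tau\mathcal E\to\infty$. Then*

$$\|\bar w_T-\bar v_T\|_\lambda=o_P(\mathcal E).$$

*In particular, if $\mathcal H=\mathbb R^d$, $\sqrt n\ll\tau\ll n$ and $T\gg\tau^2$, then*

$$\sqrt n\,(\bar w_T-w^*)\ \Rightarrow\ N\big(0,\ \sigma_h^2\operatorname{Cov}(x)^{-1}\big).$$

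**Proof.** We use the notation of the proof of Theorem 8. Its event $Q\le\rho^2/2$ has probability tending to one. The hypotheses imply that $\alpha\to0$ and $n\to\infty$.

Fix $\gamma\in(0,1)$. We claim that there is a constant $\tau_0$ such that, with $t_0=\lceil\tau_0/\alpha\rceil$ and with probability tending to one,

$$\max_{t_0\le t\le T}\|u_t\|\le2\gamma,\qquad\alpha\sum_{t_0\le t\le T}\|u_t\|_\lambda^2\le C\gamma^2 .\tag{12}$$

To see this, apply (7), (9) and (10) with horizon $t_0$ and $\lambda_0=1/(\alpha t_0)$. By (7), some $k\le t_0$ has $\|u_k\|_{\lambda_0}\le C\sqrt{\lambda_0}$. By (9) and (10), for this $k$,

$$\|u_k\|^2\le\|u_k\|_{\lambda_0}\|(\Sigma+\lambda_0)^{-1/2}u_k\|\le C\sqrt{\lambda_0}\,\|(\Sigma+\lambda_0)^{-1/2}w^*\|+o_P(1).$$

Since $\Sigma$ is injective, the first term on the right is at most $\gamma^2/2$ when $\tau_0$ is large. Now (6), started at $k$, gives (12), because $Q=o_P(1)$.

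Let $\zeta=-\frac{2a_h}n\sum_i\tilde\varepsilon_i(x_i-\mathbb Ex)$. We have $s(0)=(1-\frac1n)U_n$, where $U_n$ is the centered U-statistic with kernel $g(0,\cdot,\cdot)$. The vector $\zeta$ is the linear term in the Hoeffding decomposition of $U_n$. The remainder is an average of $\binom n2$ orthogonal terms, so

$$\mathbb E\|A(s(0)-\zeta)\|\le C\sqrt{\mathcal N(\lambda)}/n=o(\mathcal E).$$

The difference $y_t=w_t-v_t$ satisfies the recursion of Lemma 7, with $y_1=0$ and

$$d_t=\Gamma(u_t)+\big(s(u_t)-s(0)\big)+\big(s(0)-\zeta\big)+p_t(u_t).$$

It suffices to show that $B_{T+1}=o_P(\tau\mathcal E)$. The term $s(0)-\zeta$ has just been treated. The terms $p_t$ and $M$ contribute $O_P(\tau\sqrt{\mathcal N(\lambda)/T})$, which is $o_P(\tau\mathcal E)$ since $T/n\to\infty$.

For the first two terms of $d_t$, the times $t<t_0$ contribute at most $\alpha t_0(C+2\bar s)=O_P(1)=o_P(\tau\mathcal E)$. By (8) and (12), the remaining times contribute at most

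$$C\gamma^2\max_{t\le T}\|Au_t\|+\tau\sup_{\|u\|\le2\gamma}\|A(s(u)-s(0))\| .$$

By (9), (10) and Lemma 3, this is $\gamma\,O_P(\tau\mathcal E)$, uniformly in $\gamma$. Letting $\gamma\to0$ proves the first assertion.

In $\mathbb R^d$, the stated tuning satisfies the hypotheses and gives $\mathcal E\asymp n^{-1/2}$. Solving the linear recursion yields

$$\bar v_T-w^*=-\Lambda^{-1}\zeta+O_P(1/\tau)=\operatorname{Cov}(x)^{-1}\frac1n\sum_i\tilde\varepsilon_i(x_i-\mathbb Ex)+o_P(n^{-1/2}).$$

The central limit theorem finishes the proof. ∎

If $1/2<r<1$ and $\mathcal N(\lambda)\asymp\lambda^{-\beta}$, the theorem covers the rate-optimal choice $\tau\asymp n^{1/(2r+\beta)}$ whenever $T\gg\max(n,\tau^2)$.

### 4.3 Removing the Threshold by a Restart

**Corollary 11.** *Let $\varepsilon$ be independent of $x$, with any law, and let $h>0$ be arbitrary. Fix a sufficiently large $h_1$; any $h_1>h_c$ will do if $h_c<\infty$. Run (1) with parameter $h_1$. Then run it with parameter $h$, starting from the first average, with the same $\alpha,T$ and fresh draws $\hat z_j$.*

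*If $\tau\to\infty$ and $\theta\to0$, the second average satisfies $\|\bar w_T-w^*\|_\lambda=O_P(\mathcal E)$. Under the further limits in Theorem 10, both conclusions of that theorem hold for the second run.*

**Proof.** By dominated convergence, $h_1^2m_{h_1}'(t)\to1$ uniformly on compact sets as $h_1\to\infty$. So for large $h_1$, the first run satisfies $(P_\rho)$ with $\rho\ge2\|w^*\|$. By Theorem 8, the initial error $u_1$ of the second run obeys $\|u_1\|_\lambda=O_P(\mathcal E)$.

Injectivity of $\Sigma$, the bound $\mathcal N(\lambda)\le\tau\operatorname{tr}\Sigma$ and $\theta\to0$ imply $\tau\mathcal E^2\to0$. Consequently

$$\|u_1\|\le\sqrt\tau\,\|u_1\|_\lambda=o_P(1),\qquad\lambda\|(\Sigma+\lambda)^{-1/2}u_1\|\le\|u_1\|_\lambda=O_P(\mathcal E).$$

Since $m_h'(0)=a_h>0$, the second run satisfies $(P_\rho)$ for some small $\rho>0$. The proof of Theorem 8 uses only bounds on $s$ that are uniform over the ball, so it allows $u_1$ to depend on $S$. This gives the first claim. Moreover, (6) gives (12) with $t_0=1$, and the rest of the proof of Theorem 10 is unchanged. ∎

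## 5 Examples

### 5.1 Unimodal Noise

We use two classical facts (see Dharmadhikari and Joag-Dev, 1988). The difference of two i.i.d. unimodal variables is unimodal, and a convolution of symmetric unimodal laws is unimodal.

Hence $h_c=0$ for every unimodal noise independent of $x$, including exponential, Pareto and Cauchy noise. The same holds for heteroskedastic noise that is symmetric and unimodal given $x$. For such noise, Theorem 1(a) and Corollary 9 hold for **every** $h>0$.

Small $h$ can give a large gain. Let $\varepsilon$ be uniform on $[0,1]$ and put $K(t)=e^{-t^2/(2h^2)}$. Direct integration gives $a_h=2(1-K(1))$ and $a_h\tilde\varepsilon=K(\varepsilon-1)-K(\varepsilon)$. Therefore

$$\sigma_h^2\sim\frac{\sqrt\pi}{4}\,h\qquad(h\to0).$$

Least squares has noise variance $1/12$. By Theorem 10, SGD for MEE improves on its asymptotic variance by an arbitrarily large factor.

### 5.2 Multimodal Noise

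The equal mixture of $N(t,h^2)$ and $N(-t,h^2)$ is unimodal when $|t|\le h$. Hence $|\varepsilon-\varepsilon'|\le b$ implies $h_c\le b$, regardless of the size of the target.

If $\varepsilon=\pm1$ with equal probability, then $m_h(t)=\frac12\psi(t)+\frac14\psi(t-2)+\frac14\psi(t+2)$. This is negative at $h=0.7$, $t=1.5$. Thus $0.7\le h_c\le2$, and both phases of Theorem 1 occur.

Now let $\mathbb P(\varepsilon=2^j)=2^{-j}$ for $j\ge1$. The variable $\varepsilon-\varepsilon'$ takes no value in $(2^{j-1},3\cdot2^{j-2})$. At the midpoint of this interval, $W_h\le\exp(-4^{j-3}/(2h^2))$. At the larger point $2^j-2$, we have $W_h\ge2^{-j-1}$. Taking $j$ large shows that $h_c=\infty$. For this noise, no fixed scaling parameter works for all targets, however large it is.

### 5.3 Gaussian and Uniform Designs

Theorem 6(a) applies to Gaussian designs. It also applies to invertible linear images of vectors with independent Laplace, logistic or gamma coordinates. For these designs SGD converges for every independent noise and every $h$.

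The uniform laws on an interval, a ball or a sphere behave differently. Their characteristic functions are analytic and have real zeros, so $\Phi$ is not monotone along rays. By Theorem 6(b), in every dimension and for every $h$, some smooth sub-Gaussian noise makes SGD fail.

## 6 Conclusion

We have determined the range of scaling parameters for which SGD for MEE converges to the target on all bounded designs. Its endpoint is the critical bandwidth of the symmetrized noise. Above it, the non-convex algorithm attains the minimax rates of least squares, and for independent noise its leading error is governed by the effective variance $\sigma_h^2$. Below it, the algorithm can fail, and one restart repairs it.

Several questions remain. The boundary case $h=h_c$ and the random permutation rule are not covered. The constant in Theorem 8 can be very large when $\kappa\|w^*\|/h$ is large, and the dependence on $1/\delta$ is polynomial. Finally, we do not know whether one pass can be optimal when $2r+\beta<2$, or whether the same threshold governs targets outside $\mathcal H$.

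## Appendix A. Proof of Lemma 3

We first treat independent pairs. Let $(X_j,\eta_j)$, $j\le k$, be independent random elements of $\mathcal H\times\mathbb R$. Put $Y_j=AX_j$ and $\phi_j(u)=\psi(\langle u,X_j\rangle+\eta_j)-\psi(\eta_j)$. We claim that

$$\mathbb E\sup_{\|u\|\le\rho}\Big\|\sum_j\big(\phi_j(u)Y_j-\mathbb E[\phi_j(u)Y_j]\big)\Big\|\le\frac{4\sqrt\pi\,\rho}{h^2}\Big(\sum_j\mathbb E\big[\|X_j\|^2\|Y_j\|^2\big]\Big)^{1/2}.\tag{13}$$

Let $G_j,G_j',G_j''$ be independent standard Gaussian variables. By Gaussian symmetrization, the left side of (13) is at most

$$\sqrt{2\pi}\ \mathbb E\sup_{\|u\|\le\rho,\ \|v\|\le1}\sum_jG_j\,\phi_j(u)\langle v,Y_j\rangle .$$

For two points $(u,v)$ and $(\tilde u,\tilde v)$ of the index set,

$$\big|\phi_j(u)\langle v,Y_j\rangle-\phi_j(\tilde u)\langle\tilde v,Y_j\rangle\big|\le h^{-2}\big(\|Y_j\|\,|\langle u-\tilde u,X_j\rangle|+\rho\|X_j\|\,|\langle v-\tilde v,Y_j\rangle|\big).$$

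Given the data, the increments of this Gaussian process are therefore dominated in $L^2$ by those of

$$\sqrt2\,h^{-2}\sum_j\big(G_j'\|Y_j\|\langle u,X_j\rangle+G_j''\rho\|X_j\|\langle v,Y_j\rangle\big).$$

By the Sudakov–Fernique inequality, the expected suprema are ordered in the same way. The second process has expected supremum at most $2\sqrt2\,h^{-2}\rho\,(\sum_j\|X_j\|^2\|Y_j\|^2)^{1/2}$. Jensen's inequality now gives (13).

For the error due to the past, write

$$p_t(u)=\int\Big[\frac1t\sum_{j\le t}g(u,z,\hat z_j)-\int g(u,z,z')\,D_n(dz')\Big]D_n(dz).$$

Given $S$ and $z$, the pairs $(z,\hat z_j)$ are independent. Apply (13) to them, and then average over $z$ and $S$ using Jensen's inequality. Diagonal pairs have $X=0$, so the expected moments under $D_n\times D_n$ are at most those under $D\times D$. This proves the increment bound for $p_t$. The same conditioning and a variance computation give the bound for $p_t(0)$.

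For the sample error, let $U_n(u)$ be the U-statistic with kernel $g(u,\cdot,\cdot)$. Then

$$s(u)=\Big(1-\frac1n\Big)\big(U_n(u)-F(u)\big)-\frac1nF(u).$$

The statistic $U_n(u)$ is the average, over all permutations of $S$, of a mean over $\lfloor n/2\rfloor$ disjoint and hence independent pairs. By convexity, (13) and the variance computation apply to $U_n-F$. The remaining term satisfies $F(0)=0$ and $\|AF(u)\|\le h^{-2}\rho\tilde V$. This proves both bounds for $s$.

Finally, $\xi_t=g_t-\mathbb E[g_t\mid\mathcal F_t]$, so

$$\mathbb E\|A\xi_t\|^2\le\mathbb E\|Ag_t\|^2\le\frac1{h^2t}\sum_{j\le t}\mathbb E\|A(\hat x_{t+1}-\hat x_j)\|^2\le\frac{V^2}{h^2}.\qquad∎$$
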